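# Unsupervised Halfspace Learning for Arbitrary Logconcave Distributions: Almost Always Easy, Sometimes Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a hidden halfspace from unlabeled samples of an arbitrary unknown logconcave distribution on $\mathbb R^d$, after a band of mass $\epsilon$ around its boundary has been deleted. We give a polynomial-time algorithm that works for every logconcave distribution, almost every direction of the band, and every position of the band. For any inverse-polynomial margin $\epsilon$ and error $\delta$, it takes time $(d/\epsilon\delta)^{O(1)}$ with an absolute exponent. A second algorithm works for every direction and all but a measure-$\rho$ set of positions of one edge of the band, in time $d^{\mathrm{polylog}(1/\epsilon\delta\rho)}$.

Some genericity is necessary. Under standard lattice assumptions, no polynomial-time algorithm solves all instances with $\epsilon=d^{-c}$, even for product distributions with a single non-Gaussian factor. The earlier guarantee of Cao and Vempala required independent, identical and symmetric factors.

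## 1 Introduction

A halfspace is easy to learn from labeled examples. Without labels, something in the data must mark its boundary, and the simplest marker is a margin: a band containing no points. Cao and Vempala [CV23] asked which distributional assumptions allow such a band to be found efficiently. They gave a polynomial-time algorithm for affine images of a product of $d$ copies of one symmetric logconcave density, with the band cut out of one factor. Their method compares the damaged factor with the intact ones, and they left more general distributions open.

The natural target is the class of all logconcave distributions. These have no sparse cuts of their own, so the band is identifiable and the question is computational.

**Definition 1 (Logconcave Distribution with $\epsilon$-Margin).** Let $q$ be an isotropic logconcave density on $\mathbb R^d$, $d\ge2$, and let $u$ be a unit vector. An interval $[a,b]$ is *admissible* if
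$$q(u\cdot x<a)\ge\epsilon,\qquad q(u\cdot x>b)\ge\epsilon,\qquad \epsilon\le q(a\le u\cdot x\le b)\le \tfrac12 .$$
Let $p$ be $q$ conditioned on $u\cdot x\notin[a,b]$. The two sides of the band are the *classes*.

**Problem.** Given $\epsilon,\delta$ and samples from an unknown invertible affine image of $p$, output a halfspace that separates the two classes with error probability at most $\delta$.

The upper bound $1/2$ does not appear in [CV23]. Our focus is on thin bands, which raise two difficulties. The classes nearly touch, so methods for well-separated mixtures do not apply. Also, the band changes the low moments by only about $\epsilon$, while the unknown $q$ can contribute non-Gaussian terms of order one in many directions.

### 1.1 Results and techniques

**Theorem 1 (Main).** *There is an absolute constant $C$ such that, for every integer $\ell\ge1$, there is an algorithm with time and sample complexity $d^{C\ell}$ and the following guarantee. For every $d\ge d_0(\ell)$ and every isotropic logconcave $q$, all but a $d^{-\ell}$ fraction of unit vectors $u$ have this property: for every admissible $[a,b]$, the algorithm solves the problem with $\epsilon=\delta=d^{-\ell}$ with probability at least $0.99$.*

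The directions of interest in data may be special ones. The next theorem covers all directions, provided that one edge of the band is in general position.

**Theorem 2 (Every Direction).** *For $\epsilon,\delta,\rho\in(0,1/2)$, there is an algorithm with time and sample complexity $d^{\mathrm{polylog}(1/\epsilon\delta\rho)}$ and the following guarantee. For every $q$, $u$ and $a$, it solves the problem with probability at least $0.99$ for all admissible $b$ outside a set of Lebesgue measure $\rho$.*

Thus a random perturbation of $b$ of size $1/\mathrm{poly}(d)$ makes any instance with inverse-polynomial margin solvable in quasi-polynomial time. If $q$ can be tailored to the band, the problem is hard.

**Theorem 3 (Worst Case).** *Assume that the shortest vector problem GapSVP cannot be approximated within any polynomial factor in randomized polynomial time. Then for every constant $c>0$, no $\mathrm{poly}(d)$-time algorithm solves all instances with $\epsilon=d^{-c}$ and $\delta=1/10$ with probability $2/3$. This holds even when $q$ is a product of $d-1$ standard Gaussians and one symmetric logconcave factor, $u$ is the axis of that factor, and $a=-b$.*

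In particular, the assumption of identical factors in [CV23] cannot simply be dropped. Theorem 1 does not contain their theorem, since a coordinate axis need not be a typical direction.

The algorithm for Theorem 1 has three steps.

1. Make the data isotropic and estimate a cumulant tensor of order $O(\ell)$.
2. Extract from it a vector within $d^{-1/4}$ of $u$.
3. Sharpen this vector with re-weighted means, and keep a candidate that shows a margin.

Step 2 is the main difficulty. The band adds a spike of size about $\epsilon$ to a tensor whose other features may be $1/\epsilon$ times larger. For a typical $u$, those features are nearly invisible from $u$, and spectral truncation reduces them to a constant multiple of the spike. The standard random contraction would then take time $d^{f(\ell)}$ for a rapidly growing $f$. We obtain an absolute exponent by first applying a few random spectral filters, which with constant probability cut the spike off from its surroundings.

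For Theorem 2, we show that a generic edge leaves a Fourier coefficient at every scale, and that every direction with this property can be found. For Theorem 3, we start from a hard periodic distribution and average over the period. One gap survives, and the others blur into a logconcave background.

### 1.2 Related Work

The model, the use of re-weighted means and the final margin test come from [CV23]. Our zero-counting argument in Lemma 9 follows their use of Descartes' rule of signs. Re-weighting goes back to isotropic PCA [BV08], and Fourier weights to [GVX14]. Non-Gaussian component analysis [TV18] assumes an independent Gaussian complement. Moment-based clustering of logconcave mixtures [KSS18, Sto26] needs means that are many standard deviations apart. We know of no earlier efficient algorithm for inverse-polynomial margins under general logconcave distributions.

Both algorithms rely on the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture, which we take from the preprint [BKL26]; see also [BK26]. Bounds on cumulants and tilted averages are central to those papers and to the criterion of Song and Zhang presented in [BKL26]. Lemma 2 adapts such bounds to distributions that are only dominated by a logconcave one.

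Several other tools are borrowed:

- Random tensor contractions are from [MSS16], and spectral truncation is from [SS17]. Our filters are a matrix analogue of random separation in graphs [CCC06].
- Growing a subspace by re-weighting along known directions resembles filtered PCA [CKM21].
- Near-Gaussianity of typical marginals is classical [DF84, Kla07]. We use the two-copy argument of [DF84].
- Theorem 2 is a smoothed analysis in the sense of [ST04].
- Theorem 3 starts from continuous LWE [BRST21, GVV22]. Rejection sampling from such instances was used for noisy supervised halfspace learning in [DKMR22, Tie23].

## 2 Warm-up: Every Direction, Almost Every Edge

We count real arithmetic, Gaussian sampling and matrix decompositions at their usual polynomial cost. To *guess* means to choose uniformly at random. The letters $c,C$ denote positive absolute constants.

For a tensor $T$, the Frobenius norm is $\|T\|$. We write $T(y)$ for the contraction of the first slots of $T$ with a vector or tensor $y$, and $v^k$ for $v^{\otimes k}$. A *flattening* is the matrix obtained by splitting the slots into two nonempty groups, and $\|T\|_{\rm fl}$ is the largest operator norm of a flattening. Power series are written $f(\theta)=\sum_k f_k(\theta^k)$ with symmetric tensors $f_k$. We use
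$$\Lambda(\theta)=\Lambda^p(\theta)=\log \mathbb E_p e^{\theta\cdot X},\qquad Q^h(\theta)=\frac{\mathbb E_p[h(X)e^{\theta\cdot X}]}{\mathbb E_p e^{\theta\cdot X}} .$$

Both algorithms first *whiten* the data using $\mathrm{poly}(d)$ samples. With probability $0.999$, the mean is then within $1/d$ of $0$ and the covariance is within $1/d$ of $I$. In the coordinates of Definition 1, a whitened point is $S(X-x_0)$, where $|x_0|\le C$ and the singular values of $S$ lie in $[c,C]$ (Section 5.1). Let $\bar u$ be the unit normal of the band after whitening. It suffices to produce a list of candidates for $\bar u$.

**Lemma 1 (Selection).** *Given $N$ unit vectors, one of them within $c(\epsilon\delta)^3$ of $\bar u$, the problem can be solved with probability $0.999$ in time $\mathrm{poly}(N,d,1/\epsilon,1/\delta)$.*

**Definition 2.** A unit vector $v$ is *$(\eta,R)$-visible* if every interval $[s,2s]\subseteq[1,R]$ contains some $s'$ with $|\mathbb E_p e^{is'v\cdot X}|\ge\eta$.

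### 2.1 Algorithm

For $\eta,\Delta\in(0,1/2)$, set
$$L=\log\frac1{\eta\Delta},\qquad r_0=C_0\sqrt L,\qquad k_0=2\lceil C_1L\rceil,\qquad R=\frac{8r_0}{\Delta},$$
where $C_0$ and then $C_1$ are large absolute constants.

> **Algorithm 1: Finding a visible direction.** Start with the subspace $U=\{0\}$ and guess a number of rounds, at most $CL^7$. In each round:
>
> 1. Draw $\xi$ uniformly from the ball of radius $R+1$ in $U$. Let $h(x)=e^{i\xi\cdot x}$.
> 2. Guess $3\le k\le k_0$ and one of $\Lambda_k$, $\operatorname{Re}Q^h_k$, $\operatorname{Im}Q^h_k$. Estimate it from fresh samples by a symmetric tensor $T$.
> 3. Guess $1\le j\le k-2$ and draw standard Gaussian vectors $g_1,\dots,g_j$. Flatten $T(g_1,\dots,g_j)$ to a matrix with $d$ rows, and add a random one of its $d$ left singular vectors to $U$.
>
> Return a uniformly random unit vector of $U$.

### 2.2 Analysis

The guarantee does not refer to a band at all.

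**Theorem 4 (Visible Directions).** *Let $p$ be a whitened density with $p\le2q$ for some logconcave density $q$. Algorithm 1 runs in time $d^{\mathrm{poly}(L)}$. For each $(\eta,R)$-visible $v$, its output is within $\Delta$ of $v$ with probability at least $d^{-\mathrm{poly}(L)}$.*

We need three lemmas, proved in Section 5.2. The tensors are bounded, one of them is large in the missing direction, and such a direction can be partly recovered.

**Lemma 2 (Tensor Bounds).** *Suppose $p\le 2q$ with $q$ logconcave and $\mathrm{Cov}(p)\preceq2I$. For an absolute constant $B\ge1$, all $k\ge2$ and all $|h|\le1$, we have $\|Q^h_k\|\le B^k$ and $\|\Lambda_k\|_{\rm fl}\le B^k$.*

**Lemma 3 (Large Coefficient).** *Let $p$ be as in Theorem 4, $w$ a unit vector, $|h|\le1$ and $r\in[r_0,2r_0]$. If $|\mathbb E_p[he^{irw\cdot X}]|\ge\eta/2$, then for some $3\le k\le k_0$,*
$$\max\big(|\Lambda_k(w^k)|,\ |Q^h_k(w^k)|\big)\ge(16r_0)^{-k}.$$

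**Lemma 4 (Weak Recovery).** *Let $T$ be real and symmetric of order $k\ge3$, with $\|T\|_{\rm fl}\le1$. Suppose $|T(w^k)|\ge\gamma^k$ for a unit vector $w$ and $0<\gamma\le1/2$. With probability at least $d^{-Ck^3/\gamma^8}$, step 3 produces a unit vector $y$ with $|y\cdot w|\ge\gamma^6/16$.*

**Proof of Theorem 4.** Write $v=v_U+v_\perp$ with $v_U\in U$ and $v_\perp\perp U$. Suppose $|v_\perp|\ge\Delta/4$, and let $w=v_\perp/|v_\perp|$. By visibility, there is $s\le R$ with $r:=s|v_\perp|\in[r_0,2r_0]$ and $|\mathbb E_pe^{isv\cdot X}|\ge\eta$.

With probability at least $(c\eta/R)^{\dim U}$, we have $|\xi-sv_U|\le\eta/4$. In that case $|\mathbb E_p[he^{irw\cdot X}]|\ge\eta/2$. By Lemma 3, one of the tensors in step 2 has absolute value at least $\frac12(16r_0)^{-k}$ at $w^k$. Estimate it to half that accuracy, which takes $d^{\mathrm{poly}(L)}$ samples. By Lemma 2, the estimate divided by $(2B)^k$ satisfies the hypotheses of Lemma 4 with $\gamma=1/(64Br_0)$.

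So with probability $d^{-\mathrm{poly}(L)}$, conditionally on the past, a round multiplies $|v_\perp|^2$ by at most $1-cL^{-6}$. After at most $CL^7$ such rounds, $|v_\perp|<\Delta/4$. A random unit vector of $U$ is then within $\Delta$ of $v$ with probability at least $(c\Delta)^{\dim U}$. ∎

**Proof of Theorem 2.** Let $f$ be the density of $Y=u\cdot X$ under $q$. The admissible $b$ form an interval $I$ on which $f\ge c\epsilon$, by Fact B of Section 5.1. Hence $|I|\le C/\epsilon$. Put
$$\Phi_s(b)=\int_{t\notin[a,b]}e^{ist}f(t)\,dt .$$
Then $|\mathbb E_pe^{isY}|\ge|\Phi_s(b)|$ and $\Phi_s'(b)=-e^{isb}f(b)$.

Cut $I$ into at most $1+s|I|$ pieces of length at most $1/s$. On a piece containing $t_0$, the function $\operatorname{Re}(e^{-ist_0}\Phi_s)$ has derivative at most $-c\epsilon/2$. So $\{b\in I:|\Phi_s(b)|<\eta\}$ has measure at most $C(1+s|I|)\eta/\epsilon$.

Take the union over all powers of two $s\in[c,CR]$. It has measure at most $CR\eta/\epsilon^2$. Whitening rescales $Y$ by a bounded factor, so $\bar u$ is $(\eta,R)$-visible for every $b$ outside the union.

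Choose $\Delta=c(\epsilon\delta)^3$ and $\eta=(\epsilon\rho\Delta)^C$, so that the measure is at most $\rho$. Repeat Algorithm 1 independently $d^{\mathrm{poly}(L)}$ times and apply Lemma 1. ∎

## 3 Polynomial Time: Almost Every Direction

Fix $\ell$, let $\epsilon=\delta=d^{-\ell}$, and take $d$ large. Set
$$j=6\ell+8,\qquad n_0=3j+3,\qquad n_1=225\ell\ \ge\ 5n_0 .$$
Here and in Sections 5.3–5.5, "constant" and $O(\cdot)$ allow dependence on $\ell$, and $\tilde O(\cdot)$ also hides powers of $\log d$. The $C$ in an exponent is always absolute.

### 3.1 Algorithm

The main subroutine takes a symmetric tensor $T$ of order $n=2j+m$, where $m\ge j+3$. For a slot count $i$ and a level $K'$, the *truncation* $P_{i,K'}$ is the projection of $(\mathbb R^d)^{\otimes i}$ onto the eigenspaces of the quadratic form $y\mapsto\|T(y)\|^2$ with eigenvalue at most $K'^2$. The constants $K_1,K_2,r,\alpha$ and the finite family $\mathcal F$ of smooth step functions are fixed in Section 5.4. Each $g$ below is a fresh standard Gaussian in $(\mathbb R^d)^{\otimes m}$.

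> **Algorithm 2: Spike recovery.**
>
> 1. *(Truncate.)* Let $P=P_{j,K_1}$ and $P'=P_{m,K_2}$. Let $M(x)$ be the symmetric matrix of the form $(y,y')\mapsto T(P'x,Py,Py')$. Write $M(x)=\sum_ix_iM_i$.
> 2. *(Filter.)* Start with $F=I$. For a guessed number of steps, at most $r$, guess $f\in\mathcal F$ and set $F\leftarrow f(FM(g)F/\alpha)$.
> 3. *(Truncate again and contract.)* Guess a power of two $\hat\sigma$ from a constant range. Let $Q$ project onto the eigenspaces of $\sum_i(FM_iF)^2$ with eigenvalue at most $(100\hat\sigma)^2$. Set $Z=QFM(g)FQ/\alpha'$, where $\alpha'=4000\sqrt{2\log(2d^j)}$. Draw a random unit vector $y'$ from the span of the eigenvectors of $Z$ with eigenvalue at least $\hat\sigma/4$.
> 4. *(Round.)* Flatten $T(Py')$ to a matrix with $d$ rows. Draw a random unit vector $v_0$ from the span of a suitable constant number of its top left singular vectors.
> 5. *(Iterate.)* Let $T'=T(Pv_0^j)$. Starting from $v_0$, repeat $O(\log d)$ times: replace $v$ by $T'(v^{n-j-1})$, normalized. Return $v$.

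For the last stage, fix a smooth odd function $\psi$ supported on $[-2,2]$, with $\psi(s)=s$ on $[-1,1]$ and $\int s^i\psi(s)\,ds=0$ for $i<n_1$. The moments can be cancelled by adding odd bumps supported in $1<|s|<2$.

> **Algorithm 3: Unsupervised halfspace learning.** Whiten the data. Run the following $d^{C\ell}$ times with fresh samples, and apply Lemma 1 to the outputs.
>
> 1. Guess $n\in[n_0,5n_0]$, a sign, and a power of two $\lambda\in[d^{-\ell-1},d]$. Estimate $\pm\Lambda_n/\lambda$ within $1/d$ and run Algorithm 2 on it to get $v$. Set $\Delta=d^{-1/4}$.
> 2. Guess the whitened endpoints $\hat a,\hat b$ on a grid of spacing $d^{-7\ell}$ in $[-d,d]$.
> 3. While $\Delta>d^{-7\ell}$:
>    - Guess $(\chi,\hat t)$ to be either $(\psi,\frac{\hat a+\hat b}2)$ or $(-\psi',\hat a)$.
>    - Estimate the vector $y=\mathrm{Cov}_p\big(\chi(\Delta^{-2/3}(v\cdot X-\hat t)),\,X\big)$ within $d^{-12\ell}$.
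>    - Replace $v$ by a random unit vector of $\mathrm{span}(v,y)$ within $3\Delta$ of $v$, and replace $\Delta$ by $\Delta d^{-1/14}$.
> 4. Output $v$.

### 3.2 Analysis

Lemma 8 defines a set of *typical* directions. It depends only on $q$ and $\ell$, and has measure at least $1-d^{-\ell}$. In Lemmas 5 and 7, $u$ is typical, $[a,b]$ is admissible, and the coordinates are whitened.

**Lemma 5 (Spike).** *There are $K=K(\ell)\ge1$ and a choice of $n$, sign and $\lambda$ such that every symmetric $T$ within $1/d$ of $\pm\Lambda_n/\lambda$ satisfies*
$$\|T(\bar u^j)\|\le K,\qquad T(\bar u^n)\ge\frac1K,\qquad \|T(\bar u^j,e)\|\le d^{-0.3}\ \text{ for all unit }e\perp\bar u. \tag{3.1}$$

These conditions describe $T$ only near $\bar u$. Elsewhere it may be polynomially large.

**Lemma 6 (Spike Recovery).** *If a symmetric $T$ of order $n\in[n_0,5n_0]$ satisfies (3.1), then Algorithm 2 returns a vector within $O(d^{-0.3})$ of $\bar u$ with probability at least $d^{-Cj}$.*

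**Lemma 7 (Refinement).** *Suppose $d^{-7\ell}\le\Delta\le d^{-1/4}$, $|v-\bar u|\le\Delta$, and $\hat a,\hat b$ are accurate to within $\Delta$. For one of the two choices of $(\chi,\hat t)$, the distance from $\bar u$ to $\mathrm{span}(v,y)$ is at most $\Delta d^{-1/13}$.*

**Proof of Theorem 1.** All tensors have order at most $C\ell$ and all accuracies are $d^{-C\ell}$. So one run takes $d^{C\ell}$ time and samples.

By Lemmas 5 and 6, with probability at least $d^{-C\ell}$ we enter step 3 with $|v-\bar u|\le d^{-1/4}$ and with accurate endpoints. By Lemma 7, each iteration preserves $|v-\bar u|\le\Delta$ with probability at least $1/d$. There are at most $98\ell$ iterations.

Hence a run ends within $d^{-7\ell}\le c(\epsilon\delta)^3$ of $\bar u$ with probability at least $d^{-C\ell}$. Repetition and Lemma 1 finish the proof. ∎

## 4 Worst Case: A Single Gap Can Be Hidden

In the continuous LWE problem (CLWE), we receive pairs $(x,z)$ with $x\sim N(0,I_n)$ and must distinguish two cases.

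- In the *planted* case, $z=\gamma\,u\cdot x+e \bmod 1$, where $u$ is a hidden random unit vector and $e\sim N(0,\beta^2)$.
- In the *null* case, $z$ is uniform and independent of $x$.

By [GVV22, Corollary 3], there is a polynomially bounded $\gamma=\gamma(n)\ge1$ with the following property. For any $\beta=1/\mathrm{poly}(n)$, a polynomial-time distinguisher yields a polynomial-time algorithm for GapSVP with a polynomial approximation factor.

### 4.1 Reduction

Let $\Omega=n\gamma$ and $w=c_0\Omega^{-3}$, for a small absolute constant $c_0$. Fix a smooth probability density $\pi$ supported on $[1/2,1]$. Generate one unlabeled point as follows.

1. Draw a period $P$ with $\Omega P\sim\pi$. Let $m=\lceil1/(\gamma P)\rceil\le2n$ and $\lambda=m\gamma P\in[1,1+1/n]$.
2. Draw pairs $(x,z)$ until one is accepted, accepting with probability $e^{-(\lambda^2-1)|x|^2/2}$. Set $x'=\lambda x$ and $z'=mz\bmod1$.
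3. If $\mathrm{dist}(z',\mathbb Z)>w/P$, output $x'$. Otherwise return to step 1.

### 4.2 Analysis

**Proof of Theorem 3.** Step 2 accepts at rate $\lambda^{-n}$, which is at least $\exp(-1)$. The resulting $x'$ is standard Gaussian and independent of $P$. In the null case $z'$ is independent and uniform, so the output is standard Gaussian. In the planted case,
$$z'=u\cdot x'/P+me \bmod 1 .$$

*The noiseless output.* Suppose first that $e=0$, and let $t=u\cdot x'$. Step 3 rejects exactly when $t$ is within $w$ of $P\mathbb Z$. This always happens if $|t|\le w$. For $|t|>w$, since $2w<P$, it happens with probability
$$k(t)=\int_{|t|-w}^{|t|+w}\Omega\,\Psi(\Omega s)\,ds,\qquad \Psi(y)=\sum_{i\ge1}\frac{\pi(y/i)}{i}.$$
Only indices $i\in[y,2y]$ contribute, and their reciprocals sum to at most $2$. Hence $\Psi,\Psi',\Psi''$ are bounded by an absolute constant.

Since $\Psi$ vanishes below $1/2$, the formula defines a smooth even function $k$ on all of $\mathbb R$, with $|k^{(i)}|\le Cw\Omega^{i+1}$ for $i\le2$. For small $c_0$, this gives $(\log(1-k))''\le1/2$. So
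$$q_1(t)\ \propto\ e^{-t^2/2}(1-k(t))$$
is symmetric and logconcave. The output has law $q_1\otimes N(0,I_{n-1})$ with the band $[-w,w]$ deleted. This is an instance with $\epsilon=w/2$, and it is within $O(w\Omega)=o(1)$ of the standard Gaussian in total variation. Append independent Gaussian coordinates until $d^{-c}\le w/2$. Then $d=\mathrm{poly}(n)$.

*The noise.* Given $P$, the variable $t/P\bmod1$ has density at most $2$. So the noise changes the decision in step 3 with probability $O(n\beta)$. If the learner runs in time $T$, take $\beta$ to be a small multiple of $1/(nT)$. Then $2T$ outputs are within total variation distance $0.1$ of noiseless ones.

*The distinguisher.* Generate two batches and apply a uniformly random rotation to the second. Run the learner on each, and undo the rotation on the second answer. Declare "planted" if the two unit normals have inner product at least $1/2$ in absolute value.

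In the null case, the second normal is uniform and independent of the first, so this has probability $o(1)$.

In the noiseless planted case, both runs succeed with probability at least $4/9$. A successful halfspace has Gaussian error at most $0.11$ against $\mathrm{sign}(u\cdot x)$. For a given normal, the best threshold is zero, and its error is the angle to $\pm u$ divided by $180^\circ$. So both normals are within $20^\circ$ of $\pm u$, and we declare "planted".

The advantage is at least $4/9-0.1-o(1)$, contradicting the hardness of CLWE. ∎

The reduction takes time $T\cdot\mathrm{poly}(n)$. If CLWE with inverse quasi-polynomial noise is hard for quasi-polynomial time, then the exceptional set in Theorem 2 cannot be removed either.

## 5 Proofs

### 5.1 Preliminaries

**Fact A (KLS; [BKL26, Theorem 1.1]).** For logconcave $q$ and locally Lipschitz $f\in L^2(q)$,
$$\mathrm{Var}_qf\le C\|\mathrm{Cov}(q)\|_{\rm op}\,\mathbb E_q|\nabla f|^2 .$$

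**Fact B ([LV07, Bob99, CW01]).** A logconcave density $f$ on $\mathbb R$ with standard deviation $\sigma$ and distribution function $F$ satisfies
$$\frac c\sigma\min(F,1-F)\le f\le\frac1\sigma .$$
Under any logconcave law, a polynomial $P$ of degree $m$ satisfies $\|P\|_{L^r}\le C_{m,r}\|P\|_{L^2}$, with $C_{1,r}\le Cr$.

**Fact C ([Tro15, Theorem 4.1.1]).** Let $M_i$ be $d_1\times d_2$ matrices such that $\sum M_iM_i^\top$ and $\sum M_i^\top M_i$ have norm at most $\sigma^2$. For independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum g_iM_i\Big\|_{\rm op}\le\sigma\sqrt{2\log(d_1+d_2)} .$$

Let $T$ be symmetric of order at least $3$ and at most $k$. Apply Fact C to the block-diagonal matrix of all flattenings of $T(g)$. Its variance parameters are norms of flattenings of $T$, so
$$\mathbb E\|T(g)\|_{\rm fl}\le\Xi\,\|T\|_{\rm fl},\qquad \Xi=C\sqrt{k\log d}. \tag{5.1}$$

**Fact D (Shifting).** If $g$ is a standard Gaussian vector and $\mathbb P(g+z\in\mathcal E)\ge1/2$, then $\mathbb P(g\in\mathcal E)\ge e^{-|z|^2}/4$. This is Cauchy–Schwarz, since the likelihood ratio has second moment $e^{|z|^2}$.

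**Fact E ([PS76, Part V]).** Let $P_i$ be nonzero real polynomials and $t_i$ distinct reals. Then $\sum_iP_i(s)e^{t_is}$ has fewer than $\sum_i(1+\deg P_i)$ real zeros, counted with multiplicity.

**Whitening and estimation.** Suppose $p\le2q$. If a marginal of $q$ has standard deviation $\sigma$, then the same marginal of $p$ has density at most $2/\sigma$, and hence variance at least $\sigma^2/48$. Thus
$$\tfrac1{48}\mathrm{Cov}(q)\preceq\mathrm{Cov}(p)\preceq2\,\mathrm{Cov}(q). \tag{5.2}$$
With Fact B and Chebyshev's inequality, this gives the claims about whitening in Section 2.

The entries of $\Lambda_k$ and $Q_k^h$ are polynomials in moments and $h$-weighted moments of total order at most $k$, with coefficients of total size $k^{O(k)}$. So $(dk)^{O(k)}/\zeta^2$ whitened samples estimate these tensors within $\zeta$ with probability $0.9$.

### 5.2 Selection and Visible Directions

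**Proof of Lemma 1.** The whitened band has width at least $6\kappa$, where $\kappa=c\epsilon$, and lies within $C/\epsilon$ of the origin. Let $\delta'=c\delta\epsilon^3$. For each candidate $v$ and each $t$ on a $\kappa$-grid of $[-C/\epsilon,C/\epsilon]$, estimate $p(|v\cdot x-t|\le\kappa)$ and $p(v\cdot x>t)$ within $\delta'/2$. Accept $(v,t)$ if the first estimate is at most $\delta'$ and the second lies in $[\epsilon/2,1-\epsilon/2]$.

Take the good candidate $v$, and $t$ within $\kappa$ of the center of the band. A point that is misclassified or lies in the tested strip has $|(v-\bar u)\cdot x|\ge\kappa$. This has probability at most $\delta'/2$ by Chebyshev's inequality. So some pair is accepted.

Conversely, let $(v,t)$ be accepted. Each class is logconcave and has weight at least $\epsilon$, so within it $v\cdot X$ has standard deviation at most $\sqrt{2/\epsilon}$. Within one class, let $s$ be the mass of the tested strip, and let $m$ be the smaller of the masses on the two sides of $t$. Fact B gives $s\ge c\kappa\sqrt\epsilon\,(m-s)$, so $m\le C\epsilon^{-3/2}s$.

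The smaller parts of the two classes therefore have total mass at most $C\epsilon^{-3/2}\delta'\le\epsilon\delta/10$. The larger parts lie on opposite sides, since each side has mass at least $\epsilon/4$. ∎

**Proof of Lemma 2.** Define the Appell polynomials of $q$ by
$$A^q(\theta)=\frac{e^{\theta\cdot x}}{\mathbb E_qe^{\theta\cdot X}}=\sum_k\langle A^q_k(x),\theta^k\rangle,$$
and those of $p$ in the same way. For $k\ge1$ and symmetric $T$, we have $\mathbb E_qA_k^q=0$ and $\partial_i\langle A_k^q,T\rangle=\langle A^q_{k-1},T(e_i)\rangle$. By (5.2), Fact A and induction,
$$\mathbb E_q\langle A^q_k,T\rangle^2\le C^k\|T\|^2 .$$

Let $G(\theta)=\mathbb E_pA^q(\theta)$. Then $G_0=1$, and $p\le2q$ gives $\|G_k\|\le\sqrt2\,C^{k/2}$. The norm $\sum_kr^k\|f_k\|$ on power series is submultiplicative. For a small absolute $r$, the series $G-1$ has norm at most $1/2$, so $1/G$ has norm at most $2$. Since $A^p=A^q/G$, expanding the product gives
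$$\mathbb E_p\langle A^p_k,T\rangle^2\le B_0^{2k}\|T\|^2 \tag{5.3}$$
for an absolute $B_0$. The first claim follows from $Q_k^h=\mathbb E_p[hA_k^p]$.

For the second claim, use
$$\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')=\log\mathbb E_p[A^p(\theta)A^p(\theta')].$$
The expectation is $1$ plus terms of bidegree $(i,i')$ with $i,i'\ge1$. By (5.3), the matrix $F_{ii'}$ of such a term has operator norm at most $B_0^{i+i'}$.

The norm $\sum(3B_0)^{-i-i'}\|F_{ii'}\|_{\rm op}$ is also submultiplicative, because multiplying series takes tensor products of these matrices and compresses them to symmetric tensors. In this norm the expectation is within $1/4$ of $1$, so its logarithm has norm at most $1$. The $(i,i')$ coefficient of the logarithm is $\binom{i+i'}{i}$ times the corresponding flattening of $\Lambda_{i+i'}$. Take $B=3B_0$. ∎

**Proof of Lemma 3.** Let $Y=w\cdot X$, whose variance $\sigma^2$ lies in $[1/2,2]$. We may center $Y$, since this changes none of the quantities in the statement. Suppose the conclusion fails.

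Let $\lambda(s)$ and $\kappa(s)$ be the Taylor polynomials of degree $k_0$ of $\Lambda(sw)$ and $Q^h(sw)$. The first three coefficients of $\kappa$ have modulus at most $2$. So for complex $|s|\le2r$,
$$|\lambda(s)-\sigma^2s^2/2|\le1,\qquad|\kappa(s)|\le15r^2 .$$
Through order $k_0$, the Taylor coefficients of $e^{\lambda}$ are $\mathbb EY^k/k!$, and those of $\kappa e^\lambda$ are $\mathbb E[hY^k]/k!$.

Cauchy's estimate for $e^\lambda$ on $|s|=2r$ gives
$$r^{k_0}\,\mathbb EY^{k_0}/k_0!\le e^{4r^2+1}2^{-k_0}.$$
Since $k_0$ is even, this bounds the error in replacing $\mathbb E[he^{irY}]$ by its Taylor terms of order below $k_0$. Cauchy's estimate for $\kappa e^\lambda$ shows that the sum of those terms is within $30r^2e^{4r^2+1}2^{-k_0}$ of $\kappa(ir)e^{\lambda(ir)}$. Therefore
$$|\mathbb E[he^{irY}]|\le15r^2e^{1-r^2/4}+31r^2e^{4r^2+1}2^{-k_0}<\eta/2$$
by the choice of $C_0$ and $C_1$. This is a contradiction. ∎

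**Proof of Lemma 4.** Let $a_i=\|T(w^i)\|$, so that $1\ge a_1\ge\dots\ge a_k\ge\gamma^k$. Choose $j$ so that $i=j+1$ maximizes $a_i\gamma^{-i}$ over $2\le i\le k-1$. With $s=a_{j+1}$, we get
$$s\ge\gamma^{j+2},\qquad a_i\le\gamma^{i-j-3}s\quad(1\le i\le j).$$
Let $N$ be the flattening of $T(w^j)$ with $d$ rows. Then $\|N\|\le\gamma^{-3}s$ and $|N^\top w|=s$.

Shift each $g_i$ by $\alpha w$, where $\alpha=32(\Xi+k)\gamma^{-4}$. The matrix in step 3, divided by $\alpha^j$, becomes $N+E$. In the expansion of $E$, bound the term without $w$ by iterating (5.1), and bound the others by their Frobenius norms:
$$\mathbb E\|E\|_{\rm op}\le(\Xi/\alpha)^j+\sum_{i=1}^{j-1}\binom ji\alpha^{-i}a_{j-i}\le s/8 .$$
So $\|E\|_{\rm op}\le s/4$ with probability at least $1/2$.

On this event, $|(N+E)^\top w|^2\ge9s^2/16$. The singular values below $s/2$ contribute at most $s^2/4$ to this. There are at most $16\gamma^{-6}$ others, each at most $2\gamma^{-3}s$. One of their left singular vectors $y$ therefore has $(y\cdot w)^2\ge\gamma^{12}/256$.

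By Fact D, removing the shift costs a factor $e^{-j\alpha^2}/4$. Guessing $j$ and $y$ costs a factor $1/(kd)$. ∎

### 5.3 Typical Directions and the Spike

We work in the coordinates of Definition 1. Only the direction of $u$ matters, so we take $u\sim N(0,I/d)$ without normalizing it, and write $Y=u\cdot X$ and $A=A^q$. Let $\varphi$ be the standard Gaussian density and $H_i$ the Hermite polynomials, so that $e^{st-s^2/2}=\sum_iH_i(t)s^i/i!$.

For a tensor-valued $W=W(X)$ and an integer $J$, put
$$m_W(t)=\sum_{i\le J}\mathbb E_q[WH_i(Y)]\,\frac{H_i(t)}{i!}.$$

**Lemma 8 (Typical Directions).** *There is $J=J(\ell)\ge n_1$ such that, with probability at least $1-d^{-\ell}$, we have $|u|^2=1+O(d^{-1/3})$ and the following.*

*(a) For $W\in\{X^m,A_m(X)\}$ with $0\le m\le n_1$, and every function $\chi$ of total variation $V$,*
$$\Big\|\mathbb E_q[W\chi(Y)]-\int\chi\,m_W\,\varphi\Big\|\le Vd^{-12\ell}.$$

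*(b) $\|\Lambda^q_m(u)\|_{\rm fl}\le d^{-1/3}$ for $3\le m\le n_1+J$.*

*(c) $\|\Lambda^q_m(u^j)\|\le d^{-\ell-1}$ for $j\le m\le n_1$.*

**Proof.** The bound on $|u|$ is Gaussian concentration.

For (b), Lemma 2 applied to $q$, together with (5.1), bounds the mean by $\tilde O(d^{-1/2})$. The quantity is an $O(d^{-1/2})$-Lipschitz function of the standard Gaussian $\sqrt d\,u$, so concentration applies again.

For (c), Lemma 2 gives $\|\Lambda_m^q\|^2=O(d)$. With $u'$ an independent copy of $u$, the matrix $\mathbb E[u^j(u^j)^\top]$ has Frobenius norm $(\mathbb E(u\cdot u')^{2j})^{1/2}=O(d^{-j/2})$. So $\mathbb E\|\Lambda^q_m(u^j)\|^2=O(d^{-3\ell-3})$. By Markov's inequality, (c) fails with probability $O(d^{-\ell-1})$.

For (a), the formula is exact for constants, so it suffices to treat $\chi=\mathbf 1_{(-\infty,t]}$. Let $r_t$ be $\chi$ minus its projection in $L^2(\varphi)$ onto polynomials of degree at most $J$. Then $|r_t(y)|=O((1+|y|)^J)$ uniformly in $t$, and the error in (a) is $\mathbb E_q[Wr_t(Y)]$.

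Let $X'$ be an independent copy of $X$. Given $X$ and $X'$, the pair $(u\cdot X,u\cdot X')$ is Gaussian with covariance $I_2+E$, where
$$E=\frac1d\begin{pmatrix}|X|^2-d&X\cdot X'\\X\cdot X'&|X'|^2-d\end{pmatrix}.$$
By Facts A and B, $\mathbb E\|E\|^{2J}=O(d^{-J})$.

Let $\Gamma(E)=\mathbb E_u[r_t(u\cdot X)r_t(u\cdot X')]$. A derivative of $\Gamma$ of order $i\le J$ at $E=0$ is the Gaussian integral of $r_t(y)r_t(y')$ against a polynomial of degree at most $2i$. Each monomial has degree at most $J$ in one of the two variables, so the derivative vanishes. Taylor's theorem for $\|E\|\le1/2$, and the growth bound on $r_t$ otherwise, give $|\Gamma(E)|=O(\|E\|^J)$.

Also $\mathbb E\|W\|^2=O(d^{n_1})$, by Fact B and (5.3). Hence
$$\mathbb E_u\big\|\mathbb E_q[Wr_t(Y)]\big\|^2=\mathbb E\big[\langle W(X),W(X')\rangle\,\Gamma(E)\big]=O(d^{\,n_1-J/2}).$$
Take $J$ large. Markov's inequality and a union bound make the error at most $d^{-12\ell}/2$ on a grid of spacing $d^{-24\ell-n_1-1}$ in $[-d,d]$, except with probability $d^{-\ell-1}$. Cauchy–Schwarz extends the bound to all $t$, since $Y$ has bounded density and $q(|Y|>d)$ is smaller than every power of $1/d$. ∎

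We next describe the effect of a band on a Gaussian. For an interval $[a,b]$, let
$$g(s)=\int_a^b\varphi(t-s)\,dt,\qquad F(s)=\log(1-g(s))=\sum_if_is^i,$$
and put $\mu=g(0)$ and $\tau=1+\mathrm{dist}(0,[a,b])$.

**Lemma 9 (A Nonvanishing Cumulant).** *If $0<\mu\le0.6$, then $|f_i|=O(\mu\tau^i)$ for $1\le i\le n_1$. Moreover, $|f_n|\ge c(\ell)\,\mu\tau^n$ for some $n\in[n_0,5n_0]$, where $c(\ell)>0$.*

**Proof.** The coefficients $g_i=\int_a^bH_i\varphi/i!$ are $O(\mu\tau^i)$. So
$$f_i=-\frac{g_i}{1-\mu}+O(\mu^2\tau^i),$$
which gives the upper bound.

Suppose that along a sequence of intervals, $f_n/(\mu\tau^n)\to0$ for every $n\in[n_0,5n_0]$. After passing to a subsequence, there are three cases.

*Case 1: $\tau\to\infty$.* Then $\mu\to0$ and $|f_n|/(\mu\tau^n)\to1/n!$, a contradiction.

*Case 2: $\tau$ is bounded and $\mu\to0$.* The intervals shrink to a point $t$, and $f_n/\mu\to-H_n(t)/n!$. Consecutive Hermite polynomials have no common zero, a contradiction.

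*Case 3: $\mu$ has a positive limit.* The intervals converge to an interval with one or two finite endpoints, for which $f_n=0$ throughout $[n_0,5n_0]$. Let $Z=1-g$. Then $Z'=PZ+O(s^{5n_0})$ for a polynomial $P$ of degree at most $n_0-2$. Differentiating and eliminating $Z$ gives
$$PZ''-(P'+P^2)Z'=O(s^{5n_0-1}).$$
Now $Z'=\sum_t\pm\varphi(t-s)$, summed over the finite endpoints $t$. So the left side equals
$$e^{-s^2/2}\sum_t\pm\varphi(t)\,e^{ts}\big[(t-s)P-P'-P^2\big].$$
Each bracket has degree below $2n_0$, so by Fact E each bracket vanishes identically.

If $P\ne0$, comparing leading terms forces $P=s_0-s$ for some $s_0$. The bracket is then $1-(s_0-s)(s_0-t)$, which is not identically zero. So $P=0$, and $Z'$ has a zero of order at least $5n_0$. This again contradicts Fact E. ∎

**Proof of Lemma 5.** Error terms for power series below refer to the Frobenius norms of coefficients of order at most $n_1$. Let
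$$D(\theta)=\partial_u\Lambda^q(\theta)=u\cdot\theta+\beta(\theta),\qquad\beta_m=(m+1)\Lambda^q_{m+1}(u)\quad(m\ge2).$$
Lemma 2 gives $\|\beta_m\|=O(1)$, and Lemma 8(b) gives $\|\beta_m\|_{\rm fl}=O(d^{-1/3})$. We start from the identity
$$\mathbb E_q\big[A(\theta)e^{sY-s^2/2}\big]=\exp\big(\Lambda^q(\theta+su)-\Lambda^q(\theta)-s^2/2\big).$$
The exponent is $sD(\theta)+s^2(|u|^2-1)/2$, plus terms whose coefficients are multiples of $\Lambda^q_m(u^i)$ with $i\ge2$ and $m\ge3$. These have norm $O(d^{-1/3})$ by Lemma 8(b). Comparing powers of $s$ gives
$$\mathbb E_q[A(\theta)H_i(Y)]=D(\theta)^i+O(d^{-1/3})\qquad(i\le J). \tag{5.4}$$

We have $A_0=1$, $A_1=X$ and $A_2=(XX^\top-I)/2$. So, up to errors $O(d^{-1/3}(1+|t|)^J)$ in operator norm,
$$m_1(t)\approx1,\qquad m_X(t)\approx tu,\qquad m_{XX^\top}(t)\approx I+(t^2-1)uu^\top. \tag{5.5}$$
By Lemma 8(a) with $W=1$, an admissible interval has $|a|,|b|=O(\sqrt{\log d})$. The band and its two sides also have their Gaussian masses, up to factors $1+o(1)$. In particular $d^{-\ell}/2\le\mu\le0.6$.

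Lemma 8(a) and (5.4) now give
$$G(\theta):=\mathbb E_q[\mathbf 1_{Y\in[a,b]}A(\theta)]=g(D(\theta))+\tilde O(\mu d^{-1/3}).$$
Up to an additive constant, $\Lambda^p=\Lambda^q+\log(1-G)$. Hence, in orders $1$ through $n_1$,
$$\Lambda^p(\theta)=\Lambda^q(\theta)+F(D(\theta))+\tilde O(\mu d^{-1/3}). \tag{5.6}$$
Orders one and two give, in Euclidean and operator norm respectively,
$$\mathbb E_pX=f_1u+\tilde O(d^{-1/3}),\qquad\Sigma:=\mathrm{Cov}(p)=I+2f_2uu^\top+\tilde O(d^{-1/3}). \tag{5.7}$$

Take $n$ from Lemma 9, and $\lambda$ within a factor two of $\mu\tau^n$. Let $T_*$ be the order-$n$ coefficient of $F(D(\theta))/\lambda$. It has three properties.

- $\|T_*\|=O(1)$, by the upper bound in Lemma 9.
- $T_*(u^n)=f_n/\lambda+O(d^{-1/3})$, because $D(su)=s+O(d^{-1/3})$ coefficientwise.
- $\|T_*(e)\|=O(|u\cdot e|+d^{-1/3}|e|)$ for all $e$, because $\partial_eF(D)=F'(D)\,(u\cdot e+\partial_e\beta)$.

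By (5.6) and Lemma 8(c), the tensors $\Lambda^p_n/\lambda$ and $T_*$ differ by $\tilde O(d^{-1/3})$ after contraction with $u^j$.

It remains to whiten. This composes each slot with $S^\top$, which has bounded singular values and maps $\bar u$ to a positive multiple of $u$. If $e'\perp\bar u$ is a unit vector, then $e=S^\top e'$ is orthogonal to $(S^\top S)^{-1}u=\Sigma u+O(1/d)$. By (5.7) and (5.2), this gives $u\cdot e=\tilde O(d^{-1/3})$. The three properties now imply (3.1). ∎

### 5.4 Recovering the Spike

**Proof of Lemma 6.** Write $u$ for $\bar u$, and set
$$\zeta=d^{-0.3},\qquad\tau=\frac1{6K},\qquad K_1=6K^3,\qquad K_2=1200K^2K_1,\qquad r=\lceil K^2/\tau^2\rceil .$$

*Step 1: truncation.* For every $y$,
$$\|T(Py)\|\le\min(K_1|y|,\|T(y)\|),\qquad|y-Py|\le\|T(y)\|/K_1,$$
and the same holds for $P'$ with $K_2$. Therefore
$$\sum_iM_i^2\preceq K_1^2I,\qquad\|M(x)\|_{\rm op}\le K_1|x|,\qquad\|M(x)\|\le K_2|x| .$$
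Let $N=M(u^m)$, and let $N_0$ be the matrix of $T(u^m,P\cdot,P\cdot)$. By (3.1),
$$\|N\|\le K,\qquad\|N-N_0\|_{\rm op}\le\frac{K_1K}{K_2}=\frac\tau{200},\qquad\langle u^j,N_0u^j\rangle\ge\frac1K-\frac{2K^2}{K_1}=4\tau .$$
So $N$ has an eigenvalue above $2\tau$, and at most $r$ eigenvalues that are at least $\tau$.

*Step 2a: an ideal filter.* We construct a nonzero projection $\Pi$ on whose range every $\Pi M(x)\Pi$ is nearly scalar. Let $\nu=\tau/(10r^{3/2})$. For each cell of the grid of spacing $\nu/(4r)$ in $[0,K_1]$, put in $\mathcal F$ one smooth compactly supported $f:\mathbb R\to[0,1]$. It equals $0$ to the left of the cell, and $1$ from the right end of the cell up to $K_1$.

Set $\Pi_0=I$ and $x_0=u^m$. The spectrum of $N$ has a gap of length at least $\tau/(r+1)$ inside $[\tau,2\tau]$. So for some $f_0\in\mathcal F$, the matrix $\Pi_1=f_0(N)$ is a nonzero spectral projection of $N$ of rank at most $r$, and $N\succeq\tau I$ on its range.

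Given $\Pi_t$, suppose there is a unit $x_t$ such that the eigenvalues of $\Pi_tM(x_t)\Pi_t$ on the range of $\Pi_t$ spread over more than $\nu$. Then two consecutive eigenvalues differ by at least $\nu/r$. Replacing $x_t$ by $-x_t$ if necessary, their midpoint is nonnegative. So for some $f_t\in\mathcal F$,
$$\Pi_{t+1}=f_t(\Pi_tM(x_t)\Pi_t)$$
projects onto a nonzero proper subspace of the range of $\Pi_t$. The process stops at some $\Pi=\Pi_{t^*}$ with $t^*\le r$.

Write $\Pi M(x)\Pi=(z\cdot x)\Pi+E(x)$, where $E(x)$ has trace zero. The stopping rule gives $\|E(x)\|_{\rm op}\le\nu|x|$. The linear map $x\mapsto E(x)=\sum_ix_iE_i$ has rank at most $r^2$, so
$$\sum_i\|E_i\|^2\le r^3\nu^2=(\tau/10)^2 .$$
Let $\sigma=|z|$ and $x_*=z/\sigma$. We have $\tau\le\sigma\le K_1$, since $z\cdot u^m\ge\tau$. Fix a unit vector $y$ in the range of $\Pi$. Then
$$\sum_i|\Pi M_iy|^2\le(1.1\sigma)^2,\qquad\langle y,M(x_*)y\rangle\ge0.9\sigma. \tag{5.8}$$

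*Step 2b: the random filter imitates the ideal one.* Suppose the algorithm guesses $t^*$ and the $f_t$. Shift its Gaussian $g_t$ by $\alpha x_t$. Its filters are then $F_{t+1}=f_t(H_t')$, while $\Pi_{t+1}=f_t(H_t)$, where
$$H_t'=F_t\big(M(x_t)+M(g_t)/\alpha\big)F_t,\qquad H_t=\Pi_tM(x_t)\Pi_t .$$
These matrices need not be close in operator norm. We show instead that they act similarly on each fixed vector. Let
$$\varepsilon_t=\sup_{|v|=1}\big(\mathbb E|(F_t-\Pi_t)v|^2\big)^{1/2}.$$
Using $\|F_t\|_{\rm op}\le1$ and the independence of $g_t$ from $F_t$, every fixed unit $v$ satisfies
$$\big(\mathbb E|(H_t'-H_t)v|^2\big)^{1/2}\le2K_1\varepsilon_t+K_1/\alpha .$$
Duhamel's formula reads
$$(e^{isH_t'}-e^{isH_t})v=i\int_0^se^{i(s-s')H_t'}(H_t'-H_t)\,e^{is'H_t}v\,ds',$$
and the vector $e^{is'H_t}v$ is deterministic. Writing $f_t(x)=\int\hat f_t(s)e^{isx}ds$, we obtain
$$\varepsilon_{t+1}\le(2K_1\varepsilon_t+K_1/\alpha)\int|s\hat f_t(s)|\,ds .$$
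Since $\varepsilon_0=0$, it follows that $\varepsilon_{t^*}=O(1/\alpha)$.

For the final filter $F$, we have $\mathbb E|Fy-y|^2\le\varepsilon_{t^*}^2$ and $\mathbb E\sum_i|(F-\Pi)M_iy|^2\le K_1^2\varepsilon_{t^*}^2$. Take $\alpha$ to be a large constant. By (5.8), with probability at least $1/2$,
$$\sum_i|FM_iFy|^2\le(2\sigma)^2,\qquad\langle y,FM(x_*)Fy\rangle\ge0.8\sigma. \tag{5.9}$$
The shift has squared length at most $r\alpha^2$. By Fact D, (5.9) holds with constant probability in the actual algorithm. The two bounds in (5.9) differ by an absolute factor, whatever $K$ is, and this keeps $K$ out of the exponent in the next step.

*Step 3: contraction.* Condition on (5.9), and suppose $\hat\sigma\in[\sigma,2\sigma]$. Then $|y-Qy|\le1/50$. The matrix $FM(x_*)F$ maps both $y$ and $Qy$ to vectors of length at most $2\sigma$. So $Z_*=QFM(x_*)FQ$ satisfies
$$\langle y,Z_*y\rangle\ge0.7\sigma,\qquad\|Z_*\|_{\rm op}\le200\sigma,\qquad\|Z_*\|\le K_2 .$$
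Also $\sum_i(QFM_iFQ)^2\preceq(200\sigma)^2I$. Shift $g$ by $\alpha'x_*$. Fact C then gives $\|Z-Z_*\|_{\rm op}\le\sigma/10$ with probability at least $1/2$. By Fact D, the same event has probability at least $d^{-Cj}$ without the shift.

On this event, the subspace from which $y'$ is drawn has dimension at most $(K_2/0.15\sigma)^2$, a constant. The projection of $y$ onto it has length at least $1/50$, since $\langle y,Zy\rangle\ge0.6\sigma$, $\hat\sigma/4\le\sigma/2$ and $\|Z\|_{\rm op}\le201\sigma$. So with constant probability, $|y'\cdot y|\ge1/100$. As $y$ lies in the range of $\Pi_1$, this gives $|Ny'|\ge\tau/100$, and hence $|N_0y'|\ge\tau/200$.

*Step 4: rounding.* Let $y''=N_0y'/|N_0y'|$, and consider the vector $T(Py',y'',u^{m-1})\in\mathbb R^d$. Its component along $u$ is at least $\tau/200$. By (3.1), its component orthogonal to $u$ has length at most $\zeta$.

This vector is the image of a unit vector under the flattening of $T(Py')$, whose Frobenius norm is at most $K_1$. So it lies within $K_1/\sqrt k$ of the span of the top $k$ left singular vectors. For any prescribed constant $\delta_1>0$, a large constant $k$ therefore gives $|v_0-u|\le\delta_1$ with constant probability.

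*Step 5: iteration.* We have $\|T'\|\le K_1$, and $\|T'(u^j,e)\|\le\zeta$ for unit $e\perp u$. For small $\delta_1$,
$$T'(u^{n-j})\ge\frac1K-K\Big(\frac K{K_1}+j\delta_1\Big)\ge\frac1{2K}.$$
Let $v$ be a unit vector with $|v-u|\le\Delta\le\delta_1$. Expand $T'(v^{n-j-1})$ in the components of $v$ along $u$ and orthogonal to it. Every term with at most one orthogonal factor contains $u^j$. So the result has component at least $1/(4K)$ along $u$, and component $O(\zeta+\Delta^2)$ orthogonal to $u$.

For small $\delta_1$, the new error is at most $\Delta/2+O(\zeta)$. After $O(\log d)$ iterations it is $O(\zeta)$. All constant factors in the success probability are absorbed into $d^{-Cj}$ for large $d$. ∎

### 5.5 Refinement

**Proof of Lemma 7.** We return to the coordinates of Section 5.3. The functional $v$ becomes a multiple of $u+e$, with $|e|=O(\Delta)$. The weight becomes
$$\chi\big(R(Y-t_0)+Rz(X)\big),\qquad z(X)=e\cdot X+e_0,$$
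where $R=\Theta(\Delta^{-2/3})$, $|e_0|=O(\Delta)$, and $t_0$ is $(a+b)/2$ or $a$. We choose as follows.

- If $R(b-a)\le2$, take $\chi=\psi$, $t_0=(a+b)/2$ and $\kappa=b-a$.
- Otherwise, take $\chi=-\psi'$, $t_0=a$ and $\kappa=1/R$.

In both cases, the part of $[a,b]$ within $2/R$ of $t_0$ has length at most $2\kappa$, and
$$\int_a^b\chi(R(t-t_0))\,dt=0,\qquad\int_a^b\chi'(R(t-t_0))\,dt=\kappa. \tag{5.10}$$

Let $W_i=(X-\mathbb E_pX)\,z(X)^i$ and $\omega_i=m_{W_i}\varphi$. Within $2/R$ of $t_0$, the function $\omega_i$ and its derivatives of bounded order have norm $\tilde O(\Delta^i\varphi(t_0))$.

Expand the weight in powers of $Rz(X)$. The remainder at order $n_1$ contributes $O((R\Delta)^{n_1})=O(d^{-12\ell})$. By Lemma 8(a), the covariance under $p$ of the weight with $X$ equals, up to a factor in $[1,2]$,
$$y_0=\sum_{i<n_1}\frac{R^i}{i!}\int_{t\notin[a,b]}\chi^{(i)}(R(t-t_0))\,\omega_i(t)\,dt+O(d^{-12\ell}).$$

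Over the whole line, each term would be $\tilde O(R^{-n_1})$, by the vanishing moments of $\psi$. So we may replace $\int_{t\notin[a,b]}$ by $-\int_a^b$. Now apply (5.10) to the terms $i=0,1$, and bound the others directly:
$$y_0=-\kappa R\varphi(t_0)\Big[m_{W_1}(t_0)+\tilde O\big(R^{-2}+\Delta/R+R\Delta^2\big)\Big]+O(d^{-12\ell}).$$
The error inside the bracket is $\tilde O(\Delta^{4/3})=\tilde O(\Delta d^{-1/12})$. Admissibility gives $\kappa R\varphi(t_0)=\Omega(d^{-2\ell})$. So the last error term and the estimation error each add only $O(\Delta/d)$ to the bracket.

By (5.5) and (5.7),
$$m_{W_1}(t_0)=e+s_1u+\tilde O(\Delta d^{-1/3})$$
for a scalar $s_1=\tilde O(\Delta)$.

The whitened vector $y$, read as a functional in our coordinates, is proportional to $S^\top Sy_0$, up to the estimation error. By (5.7) and (5.2),
$$S^\top S=\Sigma^{-1}+O(1/d)=I+s_2uu^\top+\tilde O(d^{-1/3}),\qquad s_2=O(1).$$
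Thus $y$ corresponds to a multiple of $e+s_3u+\tilde O(\Delta d^{-1/12})$, with $s_3=\tilde O(\Delta)$. Subtracting this vector from $u+e$ shows that the span of $v$ and $y$ contains
$$(1-s_3)u+\tilde O(\Delta d^{-1/12}).$$
The lemma follows, since $S$ has bounded condition number. ∎

## 6 Discussion and Future Directions

Logconcavity suffices for efficient unsupervised halfspace learning when the band is generic relative to the distribution. Under lattice assumptions, it does not suffice in the worst case. Several questions remain.

- **Polynomial smoothed complexity.** Theorem 2 is only quasi-polynomial. We do not know whether every direction with a generic edge can be learned in time $\mathrm{poly}(d,1/\epsilon,1/\delta,1/\rho)$.
- **Practical algorithms.** Our exponents are large, and $d_0(\ell)$ is not explicit, because Lemma 9 uses compactness. We make no claim of practical efficiency.
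- **Wide bands.** The proofs use $p\le2q$. Deleting nearly all of the mass would need a different normalization.
- **Soft margins and several halfspaces.** Theorem 4 lists the visible directions of any $p\le2q$, including distributions with thinned bands or several bands. A polynomial-time counterpart for typical directions is open.
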